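# On the pointwise minimax rate over wavelet classes when the design density is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate, at an interior point and from $n$ independent observations, either a conditional density or a regression function whose noise has bounded conditional variance. The function has $d$ variables, $D$ of which are covariates. Its local smoothness $\alpha$ is measured by the wavelet coefficients located above the point, and it is only $s$-Hölder in the covariates, with $0\le s\le\alpha$. The design density is unknown, bounded below and $\beta$-Hölder, with $\beta>0$. For sufficiently regular wavelets we prove an explicit minimax lower bound, and an upper bound that matches it up to a constant when $s\le 2\beta+1$. The exponent has infinitely many regimes. Without the restriction $s\le2\beta+1$, we show that the known-design rate is attainable if and only if $s+\beta\ge D\alpha/(2\alpha+d)$. When $s\le2\beta+1$ and $s,\beta$ are known, term-by-term thresholding adapts to $\alpha$ up to a logarithmic factor.

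**AMS 2000 subject classifications:** 62G07, 62G08, 62G20.

**Keywords and phrases:** Pointwise mean squared error, Unknown design, Conditional density, Minimax rates, Higher-order U-statistics.

## 1. Introduction

The value of a wavelet series at a point involves only the wavelets that do not vanish there. The pointwise error of the thresholding estimators of Donoho and Johnstone (1994) is therefore controlled by the coefficients in this cone; see for instance Cai (2003). Following Efromovich (2002), Chesneau and Navarro (2017) work with the class $\Lambda^\alpha_d$ defined by the decay of these coefficients alone. It is much larger than a Hölder ball, since an oscillating function can have small coefficients in the cone and little Hölder regularity (Jaffard and Meyer, 1996). They show that accurate coefficient estimators yield the rate $(\ln n/n)^{2\alpha/(2\alpha+d)}$ over this class.

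The density $p$ of the covariates matters in both of their applications. In regression it is taken to be uniform. For the conditional density they use a ratio estimator, whose rate involves the smoothness of $p$. Over Hölder balls the smoothness of $p$ does not affect the optimal rate: see Stone (1980) and Fan (1992) for regression, and Bertin *et al.* (2016) for conditional densities. One may ask whether the same is true over $\Lambda^\alpha_d$ and, if not, what it costs not to know $p$.

We answer this question for independent observations. Suppose that the target is $s$-Hölder in the $D$ covariates, with $0\le s\le\alpha$, and that $p$ is $\beta$-Hölder and bounded below. Set

$$\kappa_0=0,\qquad \kappa_1=\frac1{s+\beta},\qquad \kappa_m=\frac{m-\beta/s}{s+(m-1)\beta}\quad(m\ge2),\tag{1.1}$$

$$e_m=\frac{m+1}{2+d/\alpha+D\kappa_m},\qquad e_*=\min_{m\in\mathcal M}e_m,\tag{1.2}$$

where $\mathcal M=\{0,1\}$ if $s\le2\beta$ and $\mathcal M=\{0,1,2,\dots\}$ otherwise. We prove that the minimax mean squared error at an interior point is at least of order $n^{-2e_*}$. It is exactly of this order if $s\le2\beta+1$, if $D\le2$, or if $e_*=e_0$. Here $e_0=\alpha/(2\alpha+d)$ is the classical exponent, and every $m$ is the minimizer for some values of the parameters.

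The difficulty is that a wavelet coefficient is an integral against Lebesgue measure, hence a nonlinear functional of the law of the data. Delyon and Portier (2016) estimate such integrals by kernel plug-in. The closest results concern the missing-data mean and related functionals:

- Robins *et al.* (2009) prove a lower bound analogous to $e_1$ with $\alpha=\infty$. Robins *et al.* (2008, 2017) attain it by truncated higher-order U-statistics, under an extra smoothness condition on the covariate density.
- Liu *et al.* (2017) and Newey and Robins (2018) weaken or remove that condition in the root-$n$ regime.
- Kennedy *et al.* (2024) find an exponent of the form $e_1$ for treatment effects at a point.
- Aronow and Lopatto (2026) and Hou and Li (2026) study the effect of a rough design on variance and treatment effect estimation.

We borrow the doubly robust expansion and the use of truncated U-statistics from this literature, and moment matching from Lepski *et al.* (1999). As far as we know, the rates over $\Lambda_d^\alpha$, the exponents $e_m$ for $m\ge2$, and the two-scale constructions that produce them are new.

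Section 2 describes the bases and the function classes. Section 3 gives the main theorem, on the estimation of a single coefficient. Section 4 contains the pointwise rates in the two models, and Section 5 the proofs.

## 2. Wavelet bases and function classes

We use the tensor-product Daubechies basis of $\mathbb L_2([0,1]^d)$, with the boundary correction of Cohen *et al.* (1993) and coarsest level $\tau$. A scaling function or wavelet of level $l$ is a product of univariate functions. It is bounded by $C2^{ld/2}$, and its support has diameter at most $C2^{-l}$. At each level, a bounded number of these functions are nonzero at a given point. The projection $P_l$ on the scaling functions of level $l$ preserves constants, so $P_lF\to F$ pointwise for continuous $F$.

Fix $M>1$. Let $\mathcal C_l(z_0)$ be the set of wavelets $\Psi$ of level $l$ such that $\Psi(z_0)\ne0$. For $\alpha>0$, put

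$$\Lambda^\alpha_d(z_0,M)=\big\{F:\ |\langle F,\Psi\rangle|\le M2^{-l(\alpha+d/2)}\ \text{ for all } l\ge\tau,\ \Psi\in\mathcal C_l(z_0)\big\}.$$

A continuous $F$ in this class satisfies

$$|F(z_0)-P_lF(z_0)|\le C2^{-l\alpha}.\tag{2.1}$$

For a function $f$ on $[0,1]^D$ and $s>0$, let $\|f\|_{(s)}$ be the largest of the sup norms of its derivatives of order at most $\lceil s\rceil-1$ and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. Let $\|f\|_{(0)}=\|f\|_\infty$. Define

$$H^s=\{f\text{ continuous}:\|f\|_{(s)}\le M\},\qquad \mathcal P^\beta=\Big\{p\in H^\beta:\ p\ge1/M,\ \int p=1\Big\}.$$

Throughout, $s\ge0$, $\beta>0$, and the wavelets are of class $C^{\lfloor s\rfloor+1}$. The case $s=0$ adds to $\Lambda_d^\alpha$ only boundedness and continuity.

## 3. Main theorem

Let $(X_t,Y_t)$, $1\le t\le n$, be i.i.d. in $[0,1]^D\times\mathbb R$. Suppose that $X_1$ has an unknown density $p$ and that, for some $\sigma\ge1$,

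$$p\in\mathcal P^\beta,\qquad E(Y_1\mid X_1)=f(X_1),\quad f\in H^s,\qquad E(Y_1^2\mid X_1)\le M\sigma^2.\tag{3.1}$$

For $1\le V\le n$, put

$$\rho_n(V)=\max_{m\in\mathcal M}\Big(\frac V{n^{m+1}}\Big)^{1/(2+D\kappa_m)}.$$

Finally, let

$$\gamma=\frac{(s-1)(s+\beta)}{D(s-1-\beta)}\quad\text{if } s>\beta+1,$$

and let $\gamma=\infty$, $n^{-\gamma}=0$ otherwise.

**Theorem 3.1.**

(a) *Let $K$ be a known function with $\|K\|_1\le1$, and let $\max(1,\sigma^2\|K\|_2^2)\le V\le n$. There is an estimator $\hat\theta$, depending on $K,V,s,\beta,M$, such that under (3.1)*

$$E\Big(\hat\theta-\int Kf\Big)^2\le C\max\big(\rho_n(V),n^{-\gamma}\big)^2,$$

*where $C$ depends only on $s,\beta,M,D$.*

(b) *For $K=1$, $\sigma=1$ and $n$ large enough, the minimax mean squared error under (3.1) is at least $c\rho_n(1)^2$, with $c>0$.*

The exponent (1.2) balances (a) against the bias (2.1). Indeed, the definitions give

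$$\rho_n(n^{e_*d/\alpha})=n^{-e_*}.\tag{3.2}$$

The next lemma allows $\alpha=\infty$, which corresponds to $V=1$ and $e_0=1/2$.

**Lemma 3.1.**

(i) *$e_*=e_0$ if and only if $s+\beta\ge De_0$.*

(ii) *$e_*<\gamma$ if $s\le2\beta+1$ or if $s+\beta\ge De_0$. In particular, this holds whenever $D\le2$.*

(iii) *If $0<s<De_0$, then each $m\ge0$ is the only minimizer in (1.2) for all $\beta$ in some nonempty open interval.*

**Remark 3.1.** It follows that $\int f$ can be estimated at the root-$n$ rate if and only if $s+\beta\ge D/2$. For $s\le2\beta+1$, its minimax mean squared error is of exact order $\rho_n(1)^2$.

**Remark 3.2** (On the exponents). Below the typical spacing $n^{-1/D}$ of the design, information comes from rare clusters of observations. The exponent $e_1$ corresponds to close pairs. For $m\ge2$, the exponent $e_m$ corresponds to $m$ points within a distance $\ell$ of each other, together with one more point within the larger distance $\ell^{1-\beta/s}$. Both the estimator and the least favourable priors use these two scales.

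## 4. Applications of Theorem 3.1

### 4.1. Regression function estimation with unknown design

**Model.** The observations satisfy (3.1) with $\sigma=1$, and $d=D$. We estimate $f(x_0)$ for a fixed $x_0\in(0,1)^d$.

**Assumptions.** We suppose that $f\in\Lambda^\alpha_d(x_0,M)$, with $\alpha>0$ and $\alpha\ge s$. Let $R_n$ be the minimax mean squared error over all such laws.

**Wavelet estimator.** Let $\Theta$ be a scaling function or wavelet of level $l$, with $2^{ld}\le n$. Apply Theorem 3.1(a) to a constant multiple of $2^{ld/2}\Theta$. This gives an estimator of $\langle f,\Theta\rangle$ whose root mean squared error is at most

$$\lambda_{n,l}=C_0\,2^{-ld/2}\max\big(\rho_n(2^{ld}),n^{-\gamma}\big).\tag{4.1}$$

Split the sample into $\lceil16\ln n\rceil$ blocks of size $n'=\lfloor n/\lceil16\ln n\rceil\rfloor$. Let $\hat c_\Theta$ be the median of the estimators computed on the blocks, and let $l_1$ be the largest $l$ with $2^{ld}\le n'$. We define $\hat f$ by clipping to $[-M,M]$ the function

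$$\sum_{\Phi\text{ of level }\tau}\hat c_\Phi\Phi+\sum_{l=\tau}^{l_1}\ \sum_{\Psi\text{ of level }l}\hat c_\Psi\mathbf 1_{\{|\hat c_\Psi|\ge4\lambda_{n',l}\}}\Psi,\tag{4.2}$$

where $\Phi$ runs over scaling functions and $\Psi$ over wavelets. This estimator uses $s,\beta,M$, but neither $\alpha$ nor $x_0$.

**Result.**

**Theorem 4.1.** *Under the above assumptions, there are $c,C>0$ such that, for $n$ large enough,*

$$c\,n^{-2e_*}\le R_n\le C\,n^{-2\min(e_*,\gamma)}.\tag{4.3}$$

*Moreover:*

(a) *$R_n=O(n^{-2\alpha/(2\alpha+d)})$ if and only if $s+\beta\ge D\alpha/(2\alpha+d)$.*

(b) *If $e_*<\gamma$, in particular if $s\le2\beta+1$ or $D\le2$, then $R_n\asymp n^{-2e_*}$ and, uniformly over the class,*

$$E\big(\hat f(x_0)-f(x_0)\big)^2\le C\Big(\frac{\ln n}n\Big)^{2e_*}.$$

If $p$ is known, the unbiased estimators $n^{-1}\sum_tY_t\Theta(X_t)/p(X_t)$ give the rate $n^{-2e_0}$. Thus (a) says exactly when not knowing $p$ leaves the rate unchanged.

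For example, take $d=D=\alpha=10$, $s=1$ and $\beta=1/10$. Then $e_0=1/3$, $e_1\approx0.165$ and $e_*=e_3=24/163\approx0.147$. The Hölder assumption alone would give the exponent $1/12$.

### 4.2. Conditional density estimation

**Model.** Let $(Y_t,X_t)$ be i.i.d. in $[0,1]^{d-D}\times[0,1]^D$, with $1\le D<d$. Let $g(y,x)$ be the density of $Y_1$ given $X_1=x$. We estimate $g(z_0)$ for a fixed $z_0=(y_0,x_0)\in(0,1)^d$.

**Assumptions.** The density of $X_1$ belongs to $\mathcal P^\beta$. The function $g$ is continuous, $g(y,\cdot)\in H^s$ for every $y$, and $g\in\Lambda_d^\alpha(z_0,M)$ with $\alpha>0$ and $\alpha\ge s$. Note that the smoothness $\alpha$ is imposed on $g$, whereas Chesneau and Navarro (2017) impose it on the joint density.

**Wavelet estimator.** Write $\Theta(y,x)=\Theta'(y)\Theta''(x)$. For a small constant $c$, the response $c2^{l(d-D)/2}\Theta'(Y_t)$ satisfies (3.1) with $\sigma^2=2^{l(d-D)}$. Apply Theorem 3.1(a) with $K=c2^{lD/2}\Theta''$ and $V=2^{ld}$. This estimates $\langle g,\Theta\rangle$ with the accuracy (4.1). We then define $\hat g$ as in (4.2).

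**Result.**

**Theorem 4.2.** *Under the above assumptions, all the conclusions of Theorem 4.1 hold for the minimax mean squared error of estimating $g(z_0)$ and for the estimator $\hat g$.*

**Remark 4.1** (Limits of the results). When $e_*>\gamma$, which requires $D\ge3$ and $s>2\beta+1$, the two sides of (4.3) differ. We do not claim that the logarithmic factor in (b) is optimal, and we do not treat adaptation to $(s,\beta)$. The regression lower bounds use binary responses, so they do not cover the submodel in which the noise is independent of the design.

## 5. Proofs

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the fixed parameters of the problem. In the upper bounds we may assume that $n$ is large.

### 5.1. Two lemmas

Put $J'=D^{-1}\log_2n$, $J=\lfloor J'\rfloor$ and $q=fp$. A *$j$-cube* is a dyadic cube of side $2^{-j}$ in $[0,1]^D$. We write $x\sim_jx'$ if $x$ and $x'$ lie in the same $j$-cube. An integral operator $B$ has *level $j$* if its kernel is known and

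$$|B(x,x')|\lesssim2^{jD}\mathbf 1_{\{x\sim_jx'\}}.$$

**Lemma 5.1.** *In the setting of Theorem 3.1(a), let $k\lesssim1$ and*

$$I=\int K\omega\prod_{r=0}^kB_r\pi_r.$$

*Here $\omega$ is known with $|\omega|\lesssim1$, each $\pi_r$ is $p$ or $q$, and at most one $\pi_r$ is $q$. Each $B_r$ has a level $l_r\ge J$, except that $B_0$ may also be the identity. Then half of the sample provides an unbiased estimator of $I$ with variance*

$$\lesssim\frac Vn\prod_{r=1}^k2^{(l_r-J)D}.$$

*Proof.* Use $k+1$ disjoint subsamples of size $\asymp n$. On the $r$-th one, let $Z_r(x)$ be the empirical mean of $B_r(x,X_t)$ if $\pi_r=p$, and of $Y_tB_r(x,X_t)$ if $\pi_r=q$. Put $\sigma_r=1$ in the first case and $\sigma_r=\sigma$ in the second. The processes $Z_r$ are independent, their means $B_r\pi_r$ are bounded, and

$$|\mathrm{Cov}(Z_r(x),Z_r(x'))|\lesssim\sigma_r^2\,2^{(l_r-J)D}\mathbf 1_{\{x\sim_{l_r}x'\}}.$$

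By Cauchy–Schwarz, $\iint_{x\sim_jx'}|K(x)K(x')|\le2^{-jD}\|K\|_2^2$. Hence $\int K\omega\prod_rZ_r$, which is unbiased, has variance

$$\lesssim V\sum_{\emptyset\ne S\subset\{0,\dots,k\}}2^{-D\max_{r\in S}l_r}\prod_{r\in S}2^{(l_r-J)D}.$$

Bound the maximum from below by $l_0$ if $0\in S$, and by $J$ otherwise. This gives the claim.

If $B_0$ is the identity, average $(K\omega\prod_{r\ge1}Z_r)(X_t)$ over subsample $0$, multiplying by $Y_t$ if $\pi_0=q$. Given the other subsamples, the mean is $\int K\omega\pi_0\prod_{r\ge1}Z_r$, whose variance is bounded as before. The expected conditional variance is $\lesssim\sigma_0^2n^{-1}\int K^2\prod_{r\ge1}EZ_r^2$, which obeys the same bound. $\square$

For $1\le V\le n$ and $\rho_n(V)\le\varepsilon\le1$, put

$$L=\log_2(1/\varepsilon),\qquad\Gamma=D^{-1}\log_2(n\varepsilon^2/V).$$

The inequality $\varepsilon\ge\rho_n(V)$ is equivalent to

$$\kappa_mL-mJ'\le\Gamma\qquad\text{for all } m\in\mathcal M.\tag{5.1}$$

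In particular $\Gamma\ge0$, that is, $V/n\le\varepsilon^2$.

For $s>0$ we define a number $s_1$ as follows. If $s>2\beta$, let $s_1=s$. If $s\le2\beta$, take $s_1\in(s/2+\beta,s+\beta]$ so close to $s/2+\beta$ that $1-\beta/s_1\le1/2+(s+\beta)/D$. This is possible because $s/2+\beta\le2\beta$. In both cases

$$\max(s,\beta)\le s_1\le s+\beta,\qquad 2s_1>s+2\beta.\tag{5.2}$$

For $k\ge1$, set

$$j_k=\frac L{s+k\beta},\qquad i_k=\Big(1-\frac\beta{s_1}\Big)j_k.$$

**Lemma 5.2.** *For $s>0$ and all $k\ge1$, we have $k(j_k-J')+(i_k-J')_+\le\Gamma$.*

*Proof.* Let $a_k=k(j_k-J')$. By (5.1), $a_1\le\Gamma$. By (5.2), $s/(s+2\beta)\le1-\beta/s_1$, so

$$a_{k+1}-a_k=\frac{s\,j_k}{s+(k+1)\beta}-J'\le i_k-J'.$$

If $s>2\beta$, then $a_k+i_k-J'=\kappa_{k+1}L-(k+1)J'\le\Gamma$. Hence also $a_{k+1}\le\Gamma$, and the claim follows.

If $s\le2\beta$, then (5.1) with $m=1$, together with $V\ge1$, gives $j_1(1/2+(s+\beta)/D)\le J'$. Therefore $i_k\le J'$ for all $k$, and $a_k\le a_1\le\Gamma$. $\square$

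### 5.2. Proof of Theorem 3.1(a)

Take $\varepsilon=\max(\rho_n(V),n^{-\gamma})$ and $J^*=\max(J,\lceil L/(s+\beta)\rceil)$.

Let $A_j$ be the orthogonal projection in $\mathbb L_2([0,1]^D)$ on the functions that are polynomials of degree at most $\lceil s\rceil+\lceil\beta\rceil$ on each $j$-cube. Both $A_j$ and $A_{j+1}-A_j$ have level $j$. Put $p_j=A_jp$ and $\Delta_j=p_{j+1}-p_j$. Then

$$\|p-p_j\|_\infty+\|\Delta_j\|_\infty\lesssim2^{-j\beta},\qquad p_j\ge1/(2M)\quad(j\ge J).$$

We shall approximate $\int Kf$ by a sum of functionals covered by Lemma 5.1. Their errors are added by Minkowski's inequality, so they may all be estimated from the same data.

*Step 1: a pilot estimator.* From the first half of the sample, form a histogram $\hat p$ on cubes of volume $\asymp n^{-1/2}$, clipped to $[1/M,M]$. Fix $0<c_0<\min(1/4,\min(\beta,1)/(2D))$. By Bernstein's inequality, $\|\hat p-p\|_\infty\le n^{-c_0}$ outside an event of probability $\lesssim1/n$.

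We clip the final estimator to $[-M,M]$, so this event contributes $\lesssim1/n\le\varepsilon^2$ to the risk. From now on we condition on a pilot satisfying the bound, and treat it as known. For a large constant $r_0$,

$$\Pi=\hat p^{-1}\sum_{r=0}^{r_0}(1-p_J/\hat p)^r\quad\text{satisfies}\quad\|\Pi-1/p_J\|_\infty\lesssim1/n.$$

The function $\Pi$ is a polynomial in $p_J$ with known bounded coefficients. Factors $\Pi$ therefore cost only a constant in Lemma 5.1.

*Step 2: the case $s=0$.* The integral $\int Kq/p_{J^*}$ differs from $\int Kf$ by $O(\varepsilon)$. For a large constant $k_0$,

$$\frac1{p_{J^*}}=\sum_{k=0}^{k_0}(-1)^k\Pi^{k+1}\sum_{J\le w_1,\dots,w_k<J^*}\ \prod_{r=1}^k\Delta_{w_r}+O(1/n).$$

Integrate against $Kq$, and put $Z=\sum_r w_r$. The term indexed by $w$ is $\lesssim2^{-\beta Z}$. By Lemma 5.1 and (5.1) with $m=1$, it has an unbiased estimator with standard deviation

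$$\lesssim(V/n)^{1/2}2^{D(Z-kJ)/2}\lesssim\varepsilon\,2^{D(Z-L/\beta-(k-1)J)/2}.$$

Estimate all the terms with $k\le1$. Their standard deviations sum to $O(\varepsilon)$, since $V/n\le\varepsilon^2$ and $Z\le L/\beta$ when $k=1$.

For $k\ge2$, estimate the term if $Z\le L/\beta+J/2$, and drop it otherwise. Each of these $O((\ln n)^{k_0})$ terms contributes an error $\lesssim\varepsilon n^{-c}$ for some $c>0$. This settles the case $s=0$. Assume now that $s>0$.

*Step 3: centring.* Let $F_0=0$ and $F_{r+1}=F_r+A_J((q-F_rp)/\hat p)$. Since $A_JF_r=F_r$,

$$f-F_{r+1}=(f-A_Jf)+A_J\big((1-p/\hat p)(f-F_r)\big).$$

After a bounded number of steps we reach a function $F$ with $\|f-F\|_\infty\lesssim2^{-Js}$. Put $\tilde f=f-F$ and $\tilde q=\tilde fp=q-Fp$.

Write $F=\sum_\nu c_\nu\phi_\nu$. Here the $\phi_\nu$ form, on each $J$-cube, a bounded polynomial basis that is orthonormal for the uniform probability, and the $c_\nu$ are constant on $J$-cubes. With averages taken over $J$-cubes, the recursion reads

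$$c_\nu\leftarrow c_\nu+\mathrm{ave}(\phi_\nu q/\hat p)-\sum_{\nu'}c_{\nu'}\,\mathrm{ave}(\phi_\nu\phi_{\nu'}p/\hat p).$$

So $c_\nu$ is a sum of boundedly many products of factors of level $J$, and exactly one factor in each product involves $q$. If $B$ is the identity or has level at least $J$, then $B(Fp)=\sum_\nu c_\nu B(\phi_\nu p)$. Consequently, Lemma 5.1 remains valid with $\tilde q$ in place of $q$.

Lemma 5.1 also estimates $\int KF$ with variance $\lesssim V/n$. It remains to estimate $\int K\tilde f$.

Put $q_j=A_j\tilde q$. We claim that

$$\|q_j-\tilde fp_j\|_\infty\lesssim2^{-js},\qquad J\le j\le J^*.\tag{5.3}$$

On a $J$-cube, $F$ differs from a Taylor polynomial of $f$ by a polynomial of size $O(2^{-Js})$. By equivalence of norms on polynomials, $\tilde f$ is $s$-Hölder on that cube with a bounded constant, and its derivatives of order $r<s$ are $O(2^{-J(s-r)})$.

Fix $x$. Let $T$ and $S$ be the Taylor polynomials at $x$ of $\tilde f-\tilde f(x)$ and of $p$, of degrees $\lceil s\rceil-1$ and $\lceil\beta\rceil-1$. If $s\le1$, then $T=0$. Otherwise $|T|\lesssim2^{-J(s-1)-j}$ on the $j$-cube containing $x$. The operator $A_j$ reproduces $TS$, which vanishes at $x$. Hence

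$$|q_j(x)-\tilde f(x)p_j(x)|=\big|A_j[(\tilde f-\tilde f(x))p-TS](x)\big|\lesssim2^{-js}+\mathbf 1_{\{s>1\}}2^{-J(s-1)-j(1+\beta)}.$$

This proves (5.3) if $s\le\beta+1$. If $s>\beta+1$, then $\varepsilon\ge n^{-\gamma}$ gives $(s-1-\beta)J^*\le(s-1)J+O(1)$, and (5.3) follows again.

*Step 4: telescoping.* Let $f_j=q_j/p_j$ and

$$\theta_j=\int K\Big(f_j+\frac{\tilde q-f_jp}{p_j}\Big).$$

By (5.3),

$$\theta_j-\int K\tilde f=\int K(\tilde f-f_j)\frac{p-p_j}{p_j}=O(2^{-j(s+\beta)}).$$

Thus $\theta_{J^*}$ is within $O(\varepsilon)$ of $\int K\tilde f$. Replacing $1/p_J$ by $\Pi$, we estimate $\theta_J$ with error $O(\varepsilon)$ by Lemma 5.1.

For $J\le j<J^*$, direct computation gives

$$\theta_j-\theta_{j+1}=\int K\frac{(q_{j+1}p_j-q_jp_{j+1})(p-p_{j+1})}{p_jp_{j+1}^2}+\int K\frac{(\tilde qp_j-q_jp)(p_{j+1}-p_j)}{p_j^2p_{j+1}}.$$

Each integral has the form $\int KN_j\,(B'p)\,G$, where $G$ is the reciprocal of the denominator and

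$$N_i=(B\tilde q)\,p_i-q_i\,(Bp),\qquad J\le i\le j.$$

The pair $(B,B')$ is $(A_{j+1}-A_j,\ \mathrm{Id}-A_{j+1})$ in the first integral and $(\mathrm{Id}-A_j,\ A_{j+1}-A_j)$ in the second. We treat the two in the same way.

Since $N_i=(B\tilde q-\tilde fBp)p_i-(q_i-\tilde fp_i)Bp$, the bounds (5.2) and (5.3) give

$$|N_j|\lesssim2^{-js},\qquad|N_j-N_i|\lesssim2^{-js-i\beta}+2^{-is-j\beta}\lesssim2^{-j(s+\beta)+s_1(j-i)}.$$

Expand $G$ by Taylor's formula around $(p_j,p_{j+1})=(p_J,p_J)$, write the increments as sums of $\Delta_w$, and replace $1/p_J$ by $\Pi$. For a large constant $k_0$ and known bounded numbers $c_{j,w}$, this gives

$$G=\sum_{k=1}^{k_0}\ \sum_{J\le w_1,\dots,w_{k-1}\le j}c_{j,w}\,\Pi^{k+2}\prod_{r<k}\Delta_{w_r}+O(1/n).$$

The remainders contribute $O(1/n)$ in total. Fix $k$, and put

$$Z=j+\sum_{r<k}w_r,\qquad I_i(j,w)=\int K\,\Pi^{k+2}N_i\,(B'p)\prod_{r<k}\Delta_{w_r}.$$

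We have to estimate $\sum_{j,w}c_{j,w}I_j(j,w)$. The preceding bounds give

$$|I_j(j,w)|\lesssim2^{-sj-\beta Z},\qquad|I_j(j,w)-I_i(j,w)|\lesssim2^{-(s+\beta-s_1)j-s_1i-\beta Z}.\tag{5.4}$$

Exactly one of $B,B'$ contains the identity. Split that operator into its two terms and use each as $B_0$ in Lemma 5.1. Then $I_i(j,w)$ has an unbiased estimator with standard deviation

$$\lesssim\varepsilon\,2^{D(Z+i-(k+1)J-\Gamma)/2}.\tag{5.5}$$

*Step 5: selection of the terms.* Put $U=kj-Z\ge0$ and $W=kj_k-Z$. Then $j=j_k+(U-W)/k$, and at most $(U+1)^{k-1}$ indices $(j,w)$ share given values of $U$ and $W$. Let $\eta=s/(2(s+k\beta))$.

If $W<\eta U$, we drop the term. Since

$$sj+\beta Z=L+sU/k-(s/k+\beta)W,$$

the dropped terms sum, by (5.4), to

$$\lesssim\varepsilon\sum_{U\ge0}(U+1)^{k-1}2^{-sU/(2k)}\lesssim\varepsilon.$$

If $W\ge\eta U$, we estimate $I_i(j,w)$ in place of $I_j(j,w)$, with

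$$i=\min\big(j,\ \lceil\max(i_k,J)+\mu W\rceil\big).$$

Here $\mu$ is fixed so that $(s+2\beta-s_1)/s_1<\mu<1$, which is possible by (5.2).

There is no bias if $i=j$. Otherwise, using $j\ge j_k-W$ and $i\ge i_k+\mu W$, we get

$$(s+\beta-s_1)j+s_1i+\beta Z\ge L+\big(s_1\mu-(s+2\beta-s_1)\big)W.$$

In both cases, Lemma 5.2 gives

$$Z+i-(k+1)J-\Gamma\le-(1-\mu)W+O(1).$$

By (5.4) and (5.5), the bias and the standard deviation are both $\lesssim\varepsilon2^{-cW}$ for some $c>0$. The values of $W$ are nonnegative and differ by integers, and each is taken by $\lesssim(W+1)^k$ retained terms. The total error is therefore $O(\varepsilon)$. Summing over $k\le k_0$ completes the proof. $\square$

### 5.3. Proof of the lower bounds

We treat Theorems 4.1 and 4.2 together, and Theorem 3.1(b) at the end.

Let $m$ be the smallest minimizer in (1.2), $\varepsilon=n^{-e_*}$ and $V=\varepsilon^{-d/\alpha}$. Choose a level $l_0$ with $h=2^{-l_0}\asymp\varepsilon^{1/\alpha}$. By (3.2), the inequalities (5.1) hold, with equality at $m$.

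*Step 1: reduction.* We let $Y$ have conditional density $1+f(x)w(y)$ with respect to a probability $\mu$.

- In regression, $\mu$ is uniform on $\{-1,1\}$ and $w(y)=y$.
- For the conditional density, $\mu$ is Lebesgue measure and $w(y)=w_0((y-y_0)/h)$. Here $w_0$ is smooth and compactly supported, $|w_0|\le1$, $\int w_0=0$, and $w_0=1$ on a large cube around $0$.

In both cases $h^D\int w^2d\mu\lesssim1/V$, and the target is $f(x_0)$ up to an additive constant.

From now on, wavelets are $D$-dimensional. Put

$$S(f)=\sum_{\tau\le l<l_0}2^{l(\alpha+D/2)}\sum_\Theta|\langle f,\Theta\rangle|,$$

where $\Theta$ runs over the scaling functions and wavelets of level $l$ that do not vanish at $x_0$. For a small constant $c_1\le1/4$, the assumptions of Section 4 hold as soon as $p\in\mathcal P^\beta$, $f$ is continuous, and

$$\|f\|_{(s)}\le c_1,\qquad S(f)\le c_1,\qquad\langle f,\Psi\rangle=0\ \text{ for all }l\ge l_0,\ \Psi\in\mathcal C_l(x_0).\tag{5.6}$$

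This is clear in regression. For $g=1+fw$, the coefficient on a wavelet $\Theta'(y)\Theta''(x)$ of the cone is $\langle w,\Theta'\rangle\langle f,\Theta''\rangle$. The levels $l<l_0$ are handled by $|\langle w,\Theta'\rangle|\lesssim2^{-l(d-D)/2}$. For $l\ge l_0$, we have $w=1$ on the support of $\Theta'$. Then either $\int\Theta'=0$ or $\Theta''\in\mathcal C_l(x_0)$, so the coefficient vanishes.

Let $Q$ be a cube of side $\asymp h$, made of $l_0$-cubes, that contains the supports of all scaling functions and wavelets of level at least $l_0$ not vanishing at $x_0$. For large $n$, these functions are unaffected by the boundary correction.

Below, $c>0$ is a small constant, and the implied constants do not depend on it.

If $m=0$, take $p=1$. Compare $f=0$ with a smooth bump of height $c\varepsilon$ and width $\asymp h$ that is constant on $Q$. Since $\alpha\ge s$, both satisfy (5.6). The Kullback divergence between the two sample laws is $\lesssim c^2n\varepsilon^2/V=c^2$, and the two-point bound gives the result. Assume now that $m\ge1$.

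*Step 2: the two scales.* If $m=1$, let $i=j=\lceil L/(s+\beta)\rceil$. Then $i-J'\ge\Gamma\ge0$.

If $m\ge2$, then $s>2\beta$ and $s_1=s$. Let $j=\lceil j_{m-1}\rceil$ and $i=\lceil i_{m-1}\rceil$, so that $j-i\to\infty$. Equality in (5.1) reads

$$(m-1)(j_{m-1}-J')+i_{m-1}-J'=\Gamma,$$

so Lemma 5.2 yields $i\ge J'$.

Put $\delta=c2^{-is}$ and $a=c2^{-j\beta}$. In both cases,

$$n2^{-iD}\le1,\qquad\frac{n\varepsilon^2}V(n2^{-iD})(n2^{-jD})^{m-1}\le1,\qquad\delta a^m\asymp c^{m+1}\varepsilon,\qquad\delta a\lesssim c2^{-js}.\tag{5.7}$$

Since $V=o(n)$, we have $i>l_0$ for large $n$.

The quantity $\vartheta_n=\delta^2n2^{-iD}$ is bounded by a negative power of $n$. If $s>0$, this is due to $\delta$. If $s=0$, then $m=1$ and $e_1<e_0$, so $n2^{-iD}\le V/(n\varepsilon^2)=n^{e_1/e_0-1}$.

*Step 3: the priors.* Choose $b,\chi\in C_c^\infty((0,1)^D)$ with $|b|\le1$, $0\le\chi\le1$, $\int b=0$ and $\int\chi b>0$. If $m\ge2$, require also $\int b^m>0$. Let $b_j(x)=b(2^jx\bmod1)$ and $\chi_i(x)=\chi(2^ix\bmod1)$.

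Independently for each $i$-cube in $Q$, draw two fair signs $\eta$ and $\zeta$. They are independent under prior $0$ and equal under prior $1$. Then, independently for each $j$-cube inside it, draw $\xi$ from the binomial law $\mathrm{Bin}(m,1/2)$ conditioned on $(-1)^\xi=\zeta$. By the finite difference formula,

$$E(\zeta\xi^r)=0\quad(0\le r<m),\qquad E(\zeta\xi^m)=(-1)^mm!\,2^{-m}.\tag{5.8}$$

On $Q$, set

$$p=1+a\xi b_j,\qquad u=\frac{\delta\eta\chi_i}p.$$

Outside $Q$, set $p=1$ and $u=0$. For small $c$ we have $p\in\mathcal P^\beta$ and $|u|\le1/4$. Every $j$-cube has $p$-mass exactly $2^{-jD}$.

Under prior $0$, $Eu=0$. Under prior $1$, expanding $1/p$ and using (5.8) gives, on $Q$,

$$Eu=\delta a^m\chi_i\big(m!\,2^{-m}b_j^m+O(a)\big).$$

This function is $2^{-i}$-periodic and is $O(\delta a^m)$. Its mean $\bar u$ satisfies $\bar u\asymp\delta a^m$. Indeed, the mean of $\chi_ib_j^m$ equals $\int\chi b$ if $m=1$, and tends to $\int\chi\int b^m$ if $m\ge2$.

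Under either prior, independence of the $i$-cubes gives, for every $\Theta\in\mathbb L_2$,

$$\mathrm{Var}\langle u,\Theta\rangle\lesssim\delta^22^{-iD}\int_Q\Theta^2.\tag{5.9}$$

*Step 4: the mixtures are close.* Let $\mathbf P_0$ and $\mathbf P_1$ be the mixture laws of the sample when $f=u$. Condition on the $j$-cubes containing $X_1,\dots,X_n$. The law of these labels does not depend on the parameters.

Given the labels, the mixture likelihood factorizes over the $i$-cubes. Take as reference measure, for each observation, the uniform law on its $j$-cube times $\mu$. The factor of an $i$-cube of $Q$ containing $N$ observations is then

$$\mathcal L_\iota=E_\iota\prod_t\big(p(X_t)+\delta\eta\chi_i(X_t)w(Y_t)\big)\ge2^{-N},\qquad\iota=0,1,$$

where $E_\iota$ integrates over prior $\iota$. Terms of even degree in $\eta$ agree under the two priors. Terms of odd degree vanish under prior $0$. Thus

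$$\mathcal L_1-\mathcal L_0=\sum_{|T|\text{ odd}}\ \prod_{t\in T}\delta\chi_i(X_t)w(Y_t)\ \cdot E\Big(\zeta\prod_{t\notin T}p(X_t)\Big).$$

Expand the last product. By (5.8), the conditional moments of $\xi$ of order less than $m$ do not depend on $\zeta$. A monomial therefore contributes only if at least $m$ of its points lie in one $j$-cube.

Let $\mathcal E$ be the event that the $i$-cube contains $m+1$ observations, $m$ of which lie in a common $j$-cube. We obtain

$$|\mathcal L_1-\mathcal L_0|\le3^N\delta(ma)^m\max_t|w(Y_t)|\,\mathbf 1_{\mathcal E}.$$

The $\chi^2$ divergence between the two factors is therefore $\lesssim36^N\mathbf 1_{\mathcal E}\,\delta^2a^{2m}\int w^2d\mu$. A union bound over the $m+1$ indices gives

$$E(36^N\mathbf 1_{\mathcal E})\lesssim n^{m+1}2^{-2iD}2^{-(m-1)jD}(1+35\cdot2^{-iD})^n.$$

The last factor is bounded by (5.7), and $Q$ contains $\lesssim h^D2^{iD}$ cubes of level $i$. The Kullback divergence is additive over the factors and is at most the $\chi^2$ divergence. Hence

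$$\mathrm{KL}(\mathbf P_1,\mathbf P_0)\lesssim\delta^2a^{2m}\,\frac nV\,(n2^{-iD})(n2^{-jD})^{m-1}\lesssim c^{2m+2}.$$

By Pinsker's inequality, the total variation distance between $\mathbf P_0$ and $\mathbf P_1$ is at most $1/4$ for small $c$.

*Step 5: emptying the cone.* The function $u$ need not satisfy (5.6), so we subtract

$$v=\sum_{l\ge l_0}\ \sum_{\Psi\in\mathcal C_l(x_0)}\langle u,\Psi\rangle\Psi.$$

Then $u-v$ satisfies the last condition in (5.6). Moreover $S(u-v)=S(u)$ and $(u-v)(x_0)=P_{l_0}u(x_0)$.

The integer translates of the scaling function sum to one. So if $H$ is $2^{-i}$-periodic with mean $\bar H$, then $\langle H,\Phi\rangle=\bar H\int\Phi$ for every scaling function $\Phi$ on $\mathbb R^D$ of level at most $i$. It follows that $\langle H,\Psi\rangle=0$ for wavelets of level less than $i$. We apply this to $Eu$ and derive four estimates, valid under both priors.

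*The target.* The variable $P_{l_0}u(x_0)$ has mean $0$ under prior $0$ and mean $\bar u$ under prior $1$. By (5.9), its variance is

$$\lesssim\delta^22^{-iD}h^{-D}\lesssim\vartheta_nV/n=o(\varepsilon^2).$$

*The size of $v$.* A cone coefficient of $u$ has second moment $\lesssim\delta^22^{-iD}$ if $l_0\le l<i$, by (5.9). It has second moment $\lesssim\delta^22^{-lD}$ if $l\ge i$, since $|u|\lesssim\delta$. Hence

$$nE\|v\|_2^2\lesssim\vartheta_n\ln n\to0.\tag{5.10}$$

*The Hölder norm.* Write $u=\delta\eta\chi_i+\delta\eta\chi_i(1/p-1)$ on $Q$, and let $R=\lfloor s\rfloor+1$. The derivatives of order $r\le R$ of the two terms are $O(\delta2^{ir})$ and $O(\delta a2^{jr})$ respectively. By (5.7), $\|u\|_{(s)}\lesssim c$. Wavelets of class $C^R$ annihilate polynomials of degree less than $R$. Thus, for a cone wavelet of level $l\ge i$,

$$2^{lD/2}|\langle u,\Psi\rangle|\lesssim\delta2^{(i-l)R}+\delta a\min(1,2^{(j-l)R}).$$

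For $l_0\le l<i$ we use $E|\langle u,\Psi\rangle|\lesssim\delta2^{-iD/2}$. We have $\|\Psi\|_{(s)}\lesssim2^{l(s+D/2)}$, and $i=j$ when $s=0$. Summing over the levels shows that the series for $v$ converges uniformly and that

$$E\|v\|_{(s)}\lesssim\delta2^{is}+\delta a2^{js}\lesssim c.$$

*The coarse levels.* For $\Theta$ of level $l<l_0$, the bound on $Eu$ and (5.9) give

$$E|\langle u,\Theta\rangle|\lesssim2^{lD/2}h^D\big(\delta a^m+\delta2^{-iD/2}h^{-D/2}\big)\lesssim c\,\varepsilon\,2^{lD/2}h^D.$$

Therefore $ES(u)\lesssim c\,\varepsilon h^{-\alpha}\lesssim c$.

*Step 6: conclusion.* Fix $c$ small. By Markov's inequality, $u-v$ satisfies (5.6) with probability at least $0.9$ under each prior. Take $f=u-v$ on that event and $f=u$ otherwise.

For fixed parameters, the Kullback divergence between the sample laws with $f$ and with $u$ is $\lesssim n\|v\|_2^2$. By (5.10) and Step 4, the two new mixtures are within $1/4+o(1)$ in total variation.

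Under prior $\iota$, with probability at least $0.9-o(1)$, the law belongs to the class and $|f(x_0)-\iota\bar u|\le\bar u/4$. Suppose that an estimator of $f(x_0)$ has mean squared error at most $\mathcal R$ over the class. Comparing it with $\bar u/2$ gives a test whose two error probabilities sum to at most $0.2+32\mathcal R/\bar u^2+o(1)$. This sum is at least $3/4-o(1)$. Hence $\mathcal R$ is at least a constant multiple of $\bar u^2$, and so of $\varepsilon^2=n^{-2e_*}$.

For Theorem 3.1(b), take $\alpha=\infty$, $V=h=1$, $\varepsilon=\rho_n(1)$ and $Q=[0,1]^D$. If $m=0$, compare two constant functions. Otherwise use Steps 2–4 with $f=u$. The target $\int u$ has mean $0$ or $\bar u$, and variance $\lesssim\vartheta_n/n=o(\varepsilon^2)$ by (5.9). The same testing argument concludes. $\square$

### 5.4. Remaining proofs

*Proof of Lemma 3.1.* (i) We have $e_m\ge e_0$ if and only if $De_0\kappa_m\le m$. Also $\kappa_m\le m/(s+\beta)$, with equality at $m=1$.

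(ii) We may assume $s>\beta+1$, and then $\gamma>(s+\beta)/D$. This settles the case $s+\beta\ge De_0$. If $s\le2\beta+1$, then $\gamma\ge2(s+\beta)/D>e_1$. If $D\le2$, then $s+\beta>1\ge De_0$.

(iii) For $t=\beta/s<1/2$, the successive increments of $s\kappa_m$ are

$$\frac1{1+t},\qquad\frac{1-t}{1+t},\qquad\frac{1-t+t^2}{(1+(m-1)t)(1+mt)}\quad(m\ge2),$$

and they decrease strictly. The minimizers in (1.2) are the zeros of the nonpositive, strictly concave sequence $e_*(2+d/\alpha+D\kappa_m)-(m+1)$. So there are at most two, and they are consecutive.

A minimizer $m\ge2$ forces $(1-t)e_*D\kappa_1\ge1$. Since $e_*D\kappa_1\le2-e_1/e_0$, this is impossible for $t$ near $1/2$. The change of $\mathcal M$ at $\beta=s/2$ therefore has no effect on the minimizers.

For large $\beta$ the only minimizer is $0$. As $\beta\to0$, $e_m$ tends to $(m+1)/(1/e_0+mD/s)$, which decreases strictly in $m$, so the minimizers tend to infinity.

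Now fix $m\ge1$. Consider the set of $\beta$ admitting a minimizer below $m$, and the set of $\beta$ admitting one above $m$. They are nonempty and disjoint. They are closed in $(0,\infty)$, because $e_k\to\infty$ locally uniformly in $\beta$ as $k\to\infty$. By connectedness their complement is a nonempty open set, on which $m$ is the only minimizer. $\square$

*Proof of Theorems 4.1 and 4.2.* The lower bound was proved in Section 5.3. Write $F$ for $f$ or $g$, and $z_0$ for the point of interest.

Choose $l$ with $2^{-l\alpha}\asymp n^{-e_*}$. Estimate the boundedly many scaling coefficients in $P_lF(z_0)$ with the accuracy (4.1). By (2.1) and (3.2), the root mean squared error is $\lesssim n^{-e_*}+n^{-\gamma}$. This proves (4.3). Part (a) and the first claim of (b) follow from Lemma 3.1.

We turn to (4.2). By the Chebyshev and Hoeffding inequalities, each median satisfies $|\hat c_\Theta-\langle F,\Theta\rangle|\le2\lambda_{n',l}$ with probability at least $1-n^{-2}$. Only $O(\ln n)$ coefficients matter at $z_0$. Because of the clipping, the event that one of them fails contributes $O(n^{-2}\ln n)$ to the risk.

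Outside this event, each thresholded coefficient has error $\lesssim\min(|\langle F,\Psi\rangle|,\lambda_{n',l})$. The error at $z_0$ is then

$$\lesssim\rho_{n'}(2^{\tau d})+\sum_{l=\tau}^{l_1}\min\big(2^{-l\alpha},\rho_{n'}(2^{ld})\big)+(n')^{-\gamma}\ln n+2^{-l_1\alpha}.$$

The $\kappa_m$, $m\in\mathcal M$, are nonnegative and bounded, so $\rho_{n'}(2^{ld})$ grows at least geometrically in $l$. Split the sum at $2^{-l\alpha}=(n')^{-e_*}$. By (3.2), the first two terms are $O((n')^{-e_*})$. So are the last two, because $e_*<\gamma$ and $e_*\le\alpha/d$. Since $n'\asymp n/\ln n$, the proof is complete. $\square$
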